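\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\nb}{\nabla_{\!\beta}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Policy-Gradient Estimation from the Balance Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GPOMDP algorithm of \citet{bb01} estimates the gradient of the average
reward of a partially observable Markov decision process from one sample
path. Their main theorem says that the estimates converge with
probability~1, and that the limit approaches the true gradient as the
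discount factor $\beta$ tends to~$1$. We give a short, self-contained proof.
When the eligibility trace is tallied separately in each state, the tallies
asymptotically satisfy a finite linear system, and at $\beta=1$ this system
is the derivative of the balance equations. The theorem then follows from
one second-moment computation and the invertibility of one matrix. The proof
uses no ergodic theorem, mixing estimate, Poisson equation or truncation of
the trace. It treats at once every initial state, periodic chains, and
arbitrary measurable observation and control spaces.
\end{abstract}

\section{Introduction}

A policy-gradient method improves a stochastic policy by moving its
parameters $\theta\in\R^K$ along the gradient of the average reward
$\eta(\theta)$. When the dynamics are unknown and the state is hidden, this
gradient has to be inferred from the observations, controls and rewards of
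a single run. The GPOMDP algorithm of \citet{bb01} does so by computing
\begin{equation}\label{eq:alg}
z_0=0,\qquad z_{t+1}=\beta z_t+g_t,\qquad
\Delta_T=\frac1T\sum_{t=1}^T r(X_t)z_t .
\end{equation}
Here $r(X_t)$ is the reward at time $t$, the \emph{score} $g_t$ is the
gradient of the log-probability of the control chosen at time $t$, and
$\beta\in[0,1)$ is a discount factor. The vector $z_t$ is called the
\emph{eligibility trace}.

The main theorem of Baxter and Bartlett is that, from every initial state,
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\Delta_T=\nb\eta:=\pi'\nabla P\,J_\beta
\quad\text{w.p.1},
\qquad\text{and}\qquad
\lim_{\beta\to1}\nb\eta=\nabla\eta ,
\end{equation}
where $P$ is the transition matrix of the hidden chain, $\pi$ its stationary
distribution and $J_\beta$ its discounted value function. The first limit
is their Theorem~4 for parameterized Markov chains, their Theorem~5 for
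finite partially observable Markov decision processes (POMDPs), and their
Theorem~6 for general observation and control spaces. The second limit is
their Theorem~2. We give a simpler proof of all four statements.
Section~\ref{sec:history} reviews the existing arguments, and
Section~\ref{sec:us} describes ours.

\subsection{A Brief History of Convergence Proofs}\label{sec:history}

Score-function estimates for regenerative and episodic problems were
developed by \citet{glynn90} and \citet{williams92}, among others. There
the trace is reset after each cycle, so the analysis reduces to independent
samples. The discounted trace, proposed by \citet{kimura95}, is never
reset. Each term of \eqref{eq:alg} then depends on the entire past, and this
dependence has been handled in three ways.

\paragraph{Ergodic theory.}
\citet{bb01} start the chain in equilibrium and apply Birkhoff's theorem to
the product of $g_t$ with the infinite discounted sum of later rewards. They
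bound the contribution of the rewards after time $T$ and rearrange a double
sum to recover $\Delta_T$. The passage to other initial distributions is
only indicated. General observation and control spaces take a further
argument, with refining partitions of a topological space, differentiation
of measures and an exchange of limits.

\paragraph{Truncation and mixing.}
A trace cut off after finitely many steps, as in \citet{cao98}, is a function
of a sliding window of the process. One can invoke the strong law for the
Markov chain of windows, and then let the window grow while controlling the
remainder. Finite-sample bounds for GPOMDP in terms of mixing times were
obtained by \citet{bb02} and \citet{gbb04}.

\paragraph{The state--trace chain.}
Adjoining the trace to the state gives a Markov chain on an uncountable
space. \citet{td17} and \citet{karimi19} work with the Poisson equation of
such a chain, under geometric ergodicity of the underlying process. For the
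traces of temporal-difference learning, \citet{yms18} use the ergodic theory
of weak Feller chains. These papers address harder questions than
\eqref{eq:main}, such as changing parameters or off-policy data.

\medskip
The second limit in \eqref{eq:main} is usually proved by separate means.
Baxter and Bartlett sum the series $\sum_t(P^t-e\pi')$, where $e$ is the
vector of ones. This needs aperiodicity, which their assumptions do not
impose. Another route is the expansion of $J_\beta$ near $\beta=1$ in terms
of the average and differential rewards \citep[see][]{yu05}.

\subsection{Our Contribution}\label{sec:us}

We follow two time averages: the fraction of time spent in each state, and
the same fraction with each visit weighted by the current trace. One step of
conditioning shows that, up to errors that vanish with probability~1, these
two row vectors $a$ and $b$ satisfy
\begin{equation}\label{eq:idea}
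a=aP,\qquad b=\beta\,bP+a\nabla P .
\end{equation}
Since the estimate is $br$, solving \eqref{eq:idea} gives the first limit in
\eqref{eq:main}. At $\beta=1$ the second equation is the derivative of the
first, and this gives the second limit.

The gain over the arguments above is that the long memory of the trace never
has to be examined. We use only its one-step recursion and its boundedness.
We also quote no limit theorem for Markov chains, stationary processes or
martingales. The two facts needed, Lemmas~\ref{lem:inv} and~\ref{lem:avg},
are proved in a few lines each. The initial state and the period play no
part, and the topological hypotheses on observations and controls can be
dropped.

The ingredients have a history of their own. The martingale derivation of
the first equation in \eqref{eq:idea} is due to \citet{breiman60}.
Multiplying a linear recursion by state indicators is the standard way to
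compute moments of Markov jump linear systems \citep[Chapter~3]{costa05},
and \citet{hu19} applied it to temporal-difference learning.
\citet{morimura10} related past scores to $\nabla\log\pi$ by means of the
time-reversed chain. What we add is the observation that Breiman's argument,
applied along the sample path to the trace-weighted indicators, proves
\eqref{eq:main} directly. We do not know of an earlier proof along these
lines.

Baxter and Bartlett also bound the bias in terms of the spectrum of $P$.
That bound is not needed for \eqref{eq:main}. We include it in
Appendix~\ref{app:bias}, where we correct its constant.

\section{The Reinforcement Learning Problem}\label{sec:problem}

Let $P(\theta)=[p_{ij}(\theta)]$, $\theta\in\R^K$, be stochastic matrices on
the states $\{1,\dots,n\}$, and let $r\in\R^n$ be the column vector of
rewards. A prime denotes transposition, and $e$ is the column vector of $n$
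ones. The following assumptions are those of \citet{bb01}.

\begin{assumption}\label{ass:unique}
For every $\theta$, exactly one probability vector $\pi=\pi(\theta)$ solves
the balance equations $\pi'P=\pi'$.
\end{assumption}

\begin{assumption}\label{ass:p}
The partial derivatives of $P$ exist, and for some $B<\infty$ we have
$|\partial p_{ij}(\theta)/\partial\theta_k|\le Bp_{ij}(\theta)$ for all
$i,j,k$ and $\theta$.
\end{assumption}

Assumption~\ref{ass:unique} permits periodicity and transient states. The
\emph{average reward} and, for $\beta\in[0,1)$, the \emph{discounted value
function} are\footnote{That $\pi'r$ is the long-run expected reward per step
from every initial state follows by bounded convergence from the first limit
in \eqref{eq:limits} below.}
\[
\eta=\pi'r,\qquad
J_\beta=\sum_{t=0}^\infty\beta^tP^tr=(I-\beta P)^{-1}r .
\]
The inverse exists because the geometric series $\sum_t\beta^tP^t$
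converges.

We write $\nabla$ for the vector of partial derivatives in $\theta$, applied
only to the symbol that follows it, and we read $0/0$ as $0$ in likelihood
ratios. Both \eqref{eq:alg} and \eqref{eq:main} can be read one coordinate of
$\theta$ at a time. \emph{In the proofs we therefore take $K=1$}, except in
the appendix.

\section{Computing the Gradient of the Average Reward}\label{sec:grad}

The balance equations and the normalization $\pi'e=1$ combine into the single
equation
\begin{equation}\label{eq:A}
\pi'A=e',\qquad\text{where}\quad A:=I-P+ee' .
\end{equation}
This device is classical \citep{paige75}, and the resulting expression for
$\nabla\pi$ is a form of the perturbation formula of \citet{schweitzer68}.

\begin{lemma}\label{lem:inv}
Under Assumptions~\ref{ass:unique} and~\ref{ass:p}, the matrix $A$ is
invertible, $\nabla\pi$ exists, and $\nabla\pi'=\pi'\nabla P\,A^{-1}$.
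\end{lemma}

\begin{proof}
Let $x$ be a real row vector with $xA=0$. Multiplying by $e$ gives $xe=0$,
and hence $x=xP$. Taking absolute values entrywise gives $|x|\le|x|P$. The
two sides have the same sum, so they are equal. Thus $|x|+x$ and $|x|-x$ are
nonnegative solutions of the balance equations with the same sum. By
Assumption~\ref{ass:unique} they coincide, so $x=0$.

It follows that $\pi'=e'A^{-1}$, which is differentiable by Cramer's rule.
Differentiating \eqref{eq:A} gives $\nabla\pi'A=\pi'\nabla P$.
\end{proof}

\section{Approximating the Gradient}\label{sec:approx}

For $\beta\in[0,1)$, define
\begin{equation}\label{eq:w}
w_\beta:=\pi'\nabla P\,(I-\beta P)^{-1}.
\end{equation}
Then $\nb\eta=w_\beta r$, while $\nabla\eta=\nabla\pi'r$.

\begin{theorem}\label{thm:approx}
Under Assumptions~\ref{ass:unique} and~\ref{ass:p}, $w_\beta\to\nabla\pi'$ as
$\beta\to1$. In particular, $\nb\eta\to\nabla\eta$.
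\end{theorem}

\begin{proof}
Multiplying $w_\beta(I-\beta P)=\pi'\nabla P$ by $e$ gives
$(1-\beta)w_\beta e=\pi'\nabla(Pe)=0$. Therefore
\[
w_\beta(I-\beta P+ee')=\pi'\nabla P .
\]
The matrix in parentheses tends to the invertible matrix $A$, so
$w_\beta\to\pi'\nabla P\,A^{-1}=\nabla\pi'$.
\end{proof}

\section{Estimating the Gradient in Markov Chains}\label{sec:mc}

The only probabilistic fact we need is that a bounded process and its
one-step predictions have asymptotically equal time averages. The proof is
Rajchman's classical argument along the squares
\citep[see][Section~5.1]{chung01}.

\begin{lemma}\label{lem:avg}
Let $(\xi_t)$ be a uniformly bounded real process adapted to a filtration
$(\F_t)$. Then
\[
\frac1T\sum_{t=1}^T\bigl(\xi_t-\E[\xi_{t+1}\mid\F_t]\bigr)\to0
\quad\text{w.p.1}.
\]
\end{lemma}

\begin{proof}
Put $d_t=\xi_{t+1}-\E[\xi_{t+1}\mid\F_t]$ and $M_T=d_1+\dots+d_T$. The sum in
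the statement is $M_T+\xi_1-\xi_{T+1}$, so it suffices to show $M_T/T\to0$.
The $d_t$ are bounded by a constant $c$, and conditioning on $\F_t$ gives
$\E[d_sd_t]=0$ for $s<t$. Hence $\E M_T^2\le c^2T$, and
\[
\E\sum_{m\ge1}\bigl(M_{m^2}/m^2\bigr)^2\le\sum_{m\ge1}c^2/m^2<\infty .
\]
So $M_{m^2}/m^2\to0$ w.p.1. Finally, $|M_T-M_{m^2}|\le2mc$ whenever
$m^2\le T<(m+1)^2$.
\end{proof}

Fix $\theta$, and let $X_0,X_1,\dots$ be the chain with transition matrix $P$
and any initial state. Let $a_t$ be the row vector with a $1$ in position
$X_t$ and zeros elsewhere. The Markov chain version of the algorithm, called
MCG by Baxter and Bartlett, is \eqref{eq:alg} with
$g_t=\nabla p_{X_tX_{t+1}}/p_{X_tX_{t+1}}$. With $\F_t$ generated by
$X_0,\dots,X_t$, it satisfies
\begin{equation}\label{eq:step}
|g_t|\le B,\qquad
\E[a_{t+1}\mid\F_t]=a_tP,\qquad
\E[g_ta_{t+1}\mid\F_t]=a_t\nabla P .
\end{equation}
Indeed, on $\{X_t=i\}$ the $j$th entries of the two expectations are $p_{ij}$
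and $p_{ij}\cdot\nabla p_{ij}/p_{ij}$. The latter is $\nabla p_{ij}$ even
when $p_{ij}=0$, by Assumption~\ref{ass:p}. We state the convergence theorem
in terms of \eqref{eq:step} alone, so that it also applies to POMDPs.

\begin{theorem}\label{thm:mc}
Let Assumptions~\ref{ass:unique} and~\ref{ass:p} hold. Suppose that, for some
filtration $(\F_t)$ and all $t\ge0$, the state $X_t$ is $\F_t$-measurable,
$g_t$ is $\F_{t+1}$-measurable, and \eqref{eq:step} holds. Then for every
$\beta\in[0,1)$ the estimates \eqref{eq:alg} satisfy $\Delta_T\to\nb\eta$
w.p.1.
\end{theorem}

\begin{proof}
Put $b_t=z_ta_t$. This process is adapted, and it is bounded because
$|z_t|\le B/(1-\beta)$. By \eqref{eq:step},
\[
\E[b_{t+1}\mid\F_t]=\E[(\beta z_t+g_t)a_{t+1}\mid\F_t]
=\beta\,b_tP+a_t\nabla P .
\]
Let $\bar a_T$ and $\bar b_T$ be the averages of $a_t$ and $b_t$ over
$1\le t\le T$. Lemma~\ref{lem:avg}, applied to each entry of $a_t$ and of
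$b_t$, shows that w.p.1
\[
\bar a_T(I-P)\to0,\qquad \bar b_T(I-\beta P)-\bar a_T\nabla P\to0 .
\]
Since $\bar a_Te=1$, the first relation says that $\bar a_TA\to e'$. Solving
the two relations in turn gives
\begin{equation}\label{eq:limits}
\bar a_T\to e'A^{-1}=\pi',\qquad
\bar b_T\to\pi'\nabla P\,(I-\beta P)^{-1}=w_\beta .
\end{equation}
Hence $\Delta_T=\bar b_Tr\to w_\beta r=\nb\eta$.
\end{proof}

\section{Estimating the Gradient in POMDPs}\label{sec:pomdp}

Now let the observations and controls lie in arbitrary measurable spaces $\Y$
and $\U$, and let $\lambda$ be a $\sigma$-finite measure on $\U$. In state
$X_t=i$, an observation $Y_t$ is drawn from a distribution $\nu_i$. Given
$Y_t=y$, the policy draws a control $U_t$ with density
$u\mapsto\mu_u(\theta,y)$ with respect to $\lambda$. Given $U_t=u$, the next
state is $j$ with probability $q_{ij}(u)$. Each draw depends on the past only
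as stated. As usual, $q_{ij}$ is measurable and $\mu$ is jointly measurable
in $(u,y)$. The states form a Markov chain with
\begin{equation}\label{eq:P}
p_{ij}(\theta)=\iint q_{ij}(u)\,\mu_u(\theta,y)\,\lambda(du)\,\nu_i(dy).
\end{equation}
GPOMDP is the algorithm \eqref{eq:alg} with
\[
g_t=\frac{\nabla\mu_{U_t}(\theta,Y_t)}{\mu_{U_t}(\theta,Y_t)} .
\]
For a finite control set, take $\lambda$ to be counting measure. Following
Baxter and Bartlett, we now place the derivative bound on the policy.

\begin{assumption}\label{ass:mu}
The partial derivatives of $\mu$ in $\theta$ exist, and for some $B<\infty$
we have $|\partial\mu_u(\theta,y)/\partial\theta_k|\le B\mu_u(\theta,y)$ for
all $u,y,k$ and $\theta$.
\end{assumption}

\begin{theorem}\label{thm:pomdp}
Under Assumptions~\ref{ass:unique} and~\ref{ass:mu}, for every $\theta$,
every $\beta\in[0,1)$ and every initial state, the GPOMDP estimates satisfy
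$\Delta_T\to\nb\eta$ w.p.1. Moreover, $\nabla\eta$ exists and
$\nb\eta\to\nabla\eta$ as $\beta\to1$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:approx} and~\ref{thm:mc}, we need only check
Assumption~\ref{ass:p} and \eqref{eq:step}.

For $s\ge0$ the functions $\exp(-Bs)\mu_u(\theta\pm s,y)$ have nonpositive
derivative, so they are at most $\mu_u(\theta,y)$. Consequently
$|\nabla\mu_u(\theta+s,y)|\le B\exp(B)\mu_u(\theta,y)$ for $|s|\le1$. This
bound is integrable, so the mean value theorem and dominated convergence
allow us to differentiate \eqref{eq:P} under the integral:
\begin{equation}\label{eq:dP}
\nabla p_{ij}(\theta)=\iint q_{ij}(u)\,
\frac{\nabla\mu_u(\theta,y)}{\mu_u(\theta,y)}\,
\mu_u(\theta,y)\,\lambda(du)\,\nu_i(dy).
\end{equation}
Here we used that $\nabla\mu$ vanishes wherever $\mu$ does. The ratio is
bounded by $B$, which gives both Assumption~\ref{ass:p} and $|g_t|\le B$.

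Let $\F_t$ be generated by $X_0,Y_0,U_0,\dots,X_{t-1},Y_{t-1},U_{t-1},X_t$.
On $\{X_t=i\}$, the right-hand sides of \eqref{eq:P} and \eqref{eq:dP} are
the $j$th entries of $\E[a_{t+1}\mid\F_t]$ and $\E[g_ta_{t+1}\mid\F_t]$.
This is \eqref{eq:step}.
\end{proof}

The proof of \eqref{eq:main} is now complete. The rest of this section treats
some variants discussed by Baxter and Bartlett.

\subsection{Parameter dependent, control dependent, and random rewards}

The limits \eqref{eq:limits} do not involve the rewards, so other reward
models need almost no extra work. For a differentiable reward vector
$\rho(\theta)$, the algorithm averages
\begin{equation}\label{eq:summand}
\rho(\theta,X_t)z_t+\nabla\rho(\theta,X_t).
\end{equation}
The average is $\bar b_T\rho+\bar a_T\nabla\rho$. It converges w.p.1 to
$w_\beta\rho+\pi'\nabla\rho$, and by Theorem~\ref{thm:approx} this tends to
$\nabla(\pi'\rho)$ as $\beta\to1$.

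Lemma~\ref{lem:avg} lets us replace uniformly bounded,
$\F_{t+1}$-measurable summands by their conditional expectations given
$\F_t$, without changing the limit of their average. For a bounded measurable
reward $r(u,i)$ that depends on the control, the algorithm averages
$r(U_t,X_t)(z_t+g_t)$. Define $\rho(\theta,i)$ by the integral \eqref{eq:P}
with $r(u,i)$ in place of $q_{ij}(u)$. The same substitution in
\eqref{eq:dP} shows that the conditional expectation of the summand is
\eqref{eq:summand}, so the previous conclusion holds.

Similarly, suppose the rewards $R_t$ are bounded and drawn afresh given the
state, with mean $r(X_t)$. Include $R_0,\dots,R_{t-1}$ in $\F_t$. Then
$\E[R_tz_t\mid\F_t]=r(X_t)z_t$, and the limit is again $\nb\eta$.

\subsection{Infinite state spaces}

Let the state space be any measurable space, with $\nu$, $q$ and $P$ now
probability kernels. Suppose that $r$ is bounded and measurable and that
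Assumption~\ref{ass:mu} holds. Let $f=\nabla P\,J_\beta$ be the derivative of
$P(\theta)J_\beta$ with the function $J_\beta$ held fixed. The argument for
\eqref{eq:dP} shows that $f$ exists, is bounded, and satisfies
$\E[g_tJ_\beta(X_{t+1})\mid\F_t]=f(X_t)$. Take $\xi_t=z_tJ_\beta(X_t)$. Since
$J_\beta-\beta PJ_\beta=r$,
\[
\xi_t-\E[\xi_{t+1}\mid\F_t]=r(X_t)z_t-f(X_t),
\]
and Lemma~\ref{lem:avg} gives
\[
\Delta_T-\frac1T\sum_{t=1}^Tf(X_t)\to0\quad\text{w.p.1}.
\]
So $\Delta_T\to\int\nabla P\,J_\beta\,d\pi$ w.p.1 whenever the time averages
of bounded measurable functions of the state converge w.p.1 to their
integrals against $\pi$. We make no claim about the limit $\beta\to1$ in this
generality.

\section{Conclusion}

The occupation frequencies of a Markov chain asymptotically solve the balance
equations. Weighted by the eligibility trace, they solve a discounted form of
the differentiated balance equations. Both the convergence of GPOMDP and the
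vanishing of its bias follow from this, because the solution of a nonsingular
linear system depends continuously on its data. Our argument keeps $\theta$
fixed. It would be interesting to know whether it also shortens the analysis
of algorithms that update $\theta$ along the sample path.

\appendix

\section{The Spectral Bias Bound and a Two-State Example}\label{app:bias}

For completeness we prove Theorem~3 of \citet{bb01}, with its constant
corrected. The diagonalization argument is theirs. Here $K$ is arbitrary, so
$\nabla\pi'$ and $w_\beta$ are $K\times n$ matrices. Vectors carry the
Euclidean norm and matrices the spectral norm. We write
$\kappa_2(V)=\|V\|\|V^{-1}\|$ and $\Pi=\diag(\pi)$, and take the square root
of $\pi'$ entrywise.

\begin{proposition}\label{prop:bias}
Let Assumptions~\ref{ass:unique} and~\ref{ass:p} hold, and let
$P=S\diag(\lambda_1,\dots,\lambda_n)S^{-1}$ with
$1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_n|$. Suppose that $\pi$ has
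positive entries and $\nabla\eta\ne0$, so that the quantities below are
defined. Then
\[
1-\frac{\nabla\eta\cdot\beta\nb\eta}{\|\nabla\eta\|^2}
\le2\,\kappa_2\bigl(\Pi^{1/2}S\bigr)
\frac{\|\nabla\sqrt{\pi'}\|}{\|\nabla\eta\|}
\sqrt{r'\Pi r}\;\frac{1-\beta}{1-\beta|\lambda_2|}.
\]
\end{proposition}

\begin{proof}
From $\nabla\pi'(I-P)=\pi'\nabla P=w_\beta(I-\beta P)$ we obtain
\[
\nabla\pi'-\beta w_\beta=(1-\beta)\nabla\pi'(I-\beta P)^{-1}
=\nabla\pi'SDS^{-1},
\]
where $D$ is diagonal with entries $(1-\beta)/(1-\beta\lambda_j)$. The first
column of $S$ is a multiple of $e$, and $\nabla\pi'e=0$, so we may replace
$D_{11}$ by $0$. Then $\|D\|\le(1-\beta)/(1-\beta|\lambda_2|)$. Put
$V=\Pi^{1/2}S$. Since $\nabla\pi'=2(\nabla\sqrt{\pi'})\Pi^{1/2}$,
\[
\nabla\eta-\beta\nb\eta=2\bigl(\nabla\sqrt{\pi'}\bigr)VDV^{-1}\Pi^{1/2}r .
\]
By the Cauchy--Schwarz inequality, the left-hand side of the claim is at most
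$\|\nabla\eta-\beta\nb\eta\|/\|\nabla\eta\|$. Bounding the norm of the last
display by the product of the norms finishes the proof.
\end{proof}

The statement in arXiv:1106.0665 lacks the factor $2$, which is lost there in
differentiating $\sqrt{\pi'}$. The factor cannot be removed. Let $n=2$,
$K=1$ and $r=(1,-1)'$, and let both rows of $P(\theta)$ be
$(\sigma,1-\sigma)$ with $\sigma=1/(1+\exp(-\theta))$. At $\theta=0$ we have
$\pi'=(\frac12,\frac12)$ and $Pr=0$. Thus $\lambda_2=0$, $J_\beta=r$, and we
may take $S$ to have columns $e$ and $r$. Then
\[
\nb\eta=\nabla\eta=\tfrac12,\qquad
\kappa_2\bigl(\Pi^{1/2}S\bigr)=1,\qquad
\|\nabla\sqrt{\pi'}\|=\tfrac14,\qquad r'\Pi r=1,
\]
and both sides of the inequality in Proposition~\ref{prop:bias} equal
$1-\beta$.

\begin{thebibliography}{99}

\bibitem[Bartlett and Baxter(2002)]{bb02}
Bartlett, P.~L., and Baxter, J. (2002). Estimation and approximation bounds
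for gradient-based reinforcement learning. \emph{Journal of Computer and
System Sciences}, 64, 133--150.

\bibitem[Baxter and Bartlett(2001)]{bb01}
Baxter, J., and Bartlett, P.~L. (2001). Infinite-horizon policy-gradient
estimation. \emph{Journal of Artificial Intelligence Research}, 15, 319--350.
arXiv:1106.0665.

\bibitem[Breiman(1960)]{breiman60}
Breiman, L. (1960). The strong law of large numbers for a class of Markov
chains. \emph{Annals of Mathematical Statistics}, 31, 801--803.

\bibitem[Cao and Wan(1998)]{cao98}
Cao, X.-R., and Wan, Y.-W. (1998). Algorithms for sensitivity analysis of
Markov systems through potentials and perturbation realization. \emph{IEEE
Transactions on Control Systems Technology}, 6(4).

\bibitem[Chung(2001)]{chung01}
Chung, K.~L. (2001). \emph{A Course in Probability Theory} (3rd edition).
Academic Press.

\bibitem[Costa et~al.(2005)]{costa05}
Costa, O.~L.~V., Fragoso, M.~D., and Marques, R.~P. (2005).
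\emph{Discrete-Time Markov Jump Linear Systems}. Springer.

\bibitem[Glynn(1990)]{glynn90}
Glynn, P.~W. (1990). Likelihood ratio gradient estimation for stochastic
systems. \emph{Communications of the ACM}, 33(10), 75--84.

\bibitem[Greensmith et~al.(2004)]{gbb04}
Greensmith, E., Bartlett, P.~L., and Baxter, J. (2004). Variance reduction
techniques for gradient estimates in reinforcement learning. \emph{Journal of
Machine Learning Research}, 5, 1471--1530.

\bibitem[Hu and Syed(2019)]{hu19}
Hu, B., and Syed, U.~A. (2019). Characterizing the exact behaviors of
temporal difference learning algorithms using Markov jump linear system
theory. In \emph{Advances in Neural Information Processing Systems 32}.
arXiv:1906.06781.

\bibitem[Karimi et~al.(2019)]{karimi19}
Karimi, B., Miasojedow, B., Moulines, E., and Wai, H.-T. (2019).
Non-asymptotic analysis of biased stochastic approximation scheme. In
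\emph{Conference on Learning Theory}. arXiv:1902.00629.

\bibitem[Kimura et~al.(1995)]{kimura95}
Kimura, H., Yamamura, M., and Kobayashi, S. (1995). Reinforcement learning by
stochastic hill climbing on discounted reward. In \emph{International
Conference on Machine Learning}.

\bibitem[Morimura et~al.(2010)]{morimura10}
Morimura, T., Uchibe, E., Yoshimoto, J., Peters, J., and Doya, K. (2010).
Derivatives of logarithmic stationary distributions for policy gradient
reinforcement learning. \emph{Neural Computation}, 22, 342--376.

\bibitem[Paige et~al.(1975)]{paige75}
Paige, C.~C., Styan, G.~P.~H., and Wachter, P.~G. (1975). Computation of the
stationary distribution of a Markov chain. \emph{Journal of Statistical
Computation and Simulation}, 4, 173--186.

\bibitem[Schweitzer(1968)]{schweitzer68}
Schweitzer, P.~J. (1968). Perturbation theory and finite Markov chains.
\emph{Journal of Applied Probability}, 5, 401--413.

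\bibitem[Tadi\'c and Doucet(2017)]{td17}
Tadi\'c, V.~B., and Doucet, A. (2017). Asymptotic bias of stochastic gradient
search. \emph{Annals of Applied Probability}, 27(6). arXiv:1709.00291.

\bibitem[Williams(1992)]{williams92}
Williams, R.~J. (1992). Simple statistical gradient-following algorithms for
connectionist reinforcement learning. \emph{Machine Learning}, 8, 229--256.

\bibitem[Yu(2005)]{yu05}
Yu, H. (2005). A function approximation approach to estimation of policy
gradient for POMDP with structured policies. In \emph{Uncertainty in
Artificial Intelligence}. arXiv:1207.1421.

\bibitem[Yu et~al.(2018)]{yms18}
Yu, H., Mahmood, A.~R., and Sutton, R.~S. (2018). On generalized Bellman
equations and temporal-difference learning. \emph{Journal of Machine Learning
Research}, 19. arXiv:1704.04463.

\end{thebibliography}

\end{document}
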